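\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal U}
\newcommand{\BB}{\mathsf{BB}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\given}{\,|\,}
\newcommand{\ds}{\delta^*}

\title{The Limits of Additivity for Depth and Sophistication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithmic complexity obeys an additive chain rule, whereas logical depth and sophistication do not. This article asks whether some other measure of organization could. It considers all real-valued Borel functions of a string and an oracle that obey the chain rule and are invariant under primitive recursive re-encodings, both within a regular, at least logarithmic error $\delta(n)$. Suppose that $\sum\delta(n)/n^2$ converges. Then, on a cone of oracles and up to an explicit sublinear error, such a function vanishes if it vanishes on incompressible strings; and if it is arithmetically definable, it is a linear combination of the complexities relative to the iterated halting problems. The condition is exact for computable $\delta$: when the series diverges, an average of the depth profile is additive and non-trivial. For functions computed robustly from finitely many complexities, the classification holds for ordinary finite strings, with no cone.
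\end{abstract}

\section{Introduction}

A page of mathematics has something that a blank page and a page of coin tosses both lack. Algorithmic information theory offers two classical ways of measuring it. Sophistication~\cite{koppel}, which grew out of Kolmogorov's statistics~\cite{vs}, is the size of the simplest adequate model of an object. Logical depth~\cite{bennett} is the time needed to produce the object from a short description. On the busy beaver scale, the two agree~\cite{abst}.

To speak of an \emph{amount} of organization suggests that it accumulates: the organization of a pair should be that of the first object, plus whatever the second one adds. This is the chain rule, and algorithmic complexity satisfies it. B\'edard~\cite{bedard} examined what becomes of it for depth and sophistication. He found that time profiles add and that description profiles do not. For strings whose profiles end sharply, the depth of a pair is a maximum rather than a sum. He traced the difference between the two profiles to the halting information held by the condition.

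Many variants of these measures have been proposed, so one may suspect that the lack of additivity is a defect of the definitions. \emph{The aim of this paper is to determine which quantities can obey the chain rule at all.} No formula is assumed, and neither is positivity, monotonicity or semicomputability. A quantity only has to be Borel, to make sense relative to every oracle, and to be insensitive to re-encodings that run in primitive recursive time. The restriction on time matters. A deep string and its shortest program can be computed from one another, yet the latter is shallow, so invariance under all computable re-encodings would exclude depth from the start.

The answer depends on the error $\delta(n)$ tolerated for strings of length $n$. When $\sum\delta(n)/n^2$ converges, every arithmetically definable solution is, on a cone of oracles $A$ and up to a sublinear error, a finite combination
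\[
c_0K(x\given A)+c_1K(x\given A')+c_2K(x\given A'')+\cdots
\]
(\S\ref{secclass}). A logarithmic error in the hypothesis gives a logarithmic error in the conclusion. In this regime no Borel measure of depth or sophistication is additive, unless it vanishes on a cone. When the series diverges and $\delta$ is computable, B\'edard's chain rule for time profiles yields a non-trivial additive measure of depth (\S\ref{secthreshold}). Thus depth can be made additive within $n/\log n$, but not within $n/\log^{1+\varepsilon}n$. A statement on a cone constrains every definition whose properties have relativizing proofs. For definitions built robustly from finitely many complexities, I remove the cone, and the oracles with it (\S\ref{secfinite}).

Characterizing entropy by its chain rule goes back to Shannon and Faddeev~\cite{faddeev}. The axiomatizations of algorithmic complexity by Shen~\cite[\S10]{shen} and Taveneaux~\cite{taveneaux} rest instead on upper semicomputability and counting. The chain rule has also been studied for individual time-bounded complexities; see~\cite{longpre,ghllo}. The form of the classification is modelled on Martin's conjecture and its known cases~\cite{ss,ls}, and the use of games to make a quantity constant on a cone is Martin's~\cite{martin68}. The series condition is that of de Bruijn and Erd\H os for nearly subadditive sequences~\cite{dbe}. From~\cite[\S4.3]{bedard} comes the idea that what a string is missing of $\Omega$ is a prefix of its own relativized $\Omega$.

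\section{Preliminaries}\label{secpre}

\subsubsection*{Notation}

Lower-case letters $x,y,\dots$ denote strings, and $xy$ is their concatenation. Capitals $A,B,\dots$ denote infinite binary sequences, called oracles. The first $k$ bits of $A$ form $A_{[k]}$, and $A\oplus B$ interleaves $A$ and $B$. The oracle $Ax$ is obtained by pushing the bits of $x$, one after the other, onto the front of $A$. Hence $(Ax)y=A(xy)$. Throughout, $n\ge2$ is an upper bound on the lengths of the strings being measured. Constants in $O(\cdot)$ never depend on those strings or on the oracle $A$.

Fix a universal self-delimiting machine $\U$ with polynomial simulation overhead, which queries its oracle by writing addresses in binary. It defines the complexity $K(x\given A)$, the time-bounded complexity $K^t(x\given A)$ and the halting probability $\Omega^A$. Recall~\cite{chaitin} that $K(\Omega^A_{[k]}\given A)=k\pm O(\log k)$. The halting problem relative to $A$ is $A'$, its iterates are $A^{(i)}$, and
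\[
K_i(x\given A)=K(x\given A^{(i)}).
\]
A program that computes $B$ from $A$ effectively yields one that computes $B^{(i)}$ from $A^{(i)}$. For $i\ge1$, the latter needs one query per bit.

A \emph{precision} is a non-decreasing function $\delta(n)\ge\log(n+1)$ such that $\delta(n)/n$ is non-increasing. It is \emph{fine} if $\sum\delta(n)/n^2<\infty$. In that case
\[
\ds(n)=\sum_{j\ge0}2^{-j}\delta(2^jn)
\]
is again a precision, and $\ds(n)=o(n)$. When $\delta$ is of order $\log n$, or $n^a$ with $0<a<1$, one has $\ds=O(\delta)$.

\subsection{Cones and Games}

An estimate holds \emph{on a cone} if there is an oracle $Z$, the \emph{base}, such that it holds uniformly for all oracles of the form $Z\oplus B$.

The proofs need a quantitative version. Let $\exp^k$ be the $k$-th iterate of $m\mapsto2^m$. The \emph{cost} $\rho(B\given A)$ is the least $k\ge1$ such that some program of length at most $k$, with oracle $A$, computes the $m$-th bit of $B$ within $\exp^k(m)$ steps for every $m$. It is infinite if there is no such $k$. Composing programs gives
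\[
\rho(C\given A)=O\big(\rho(C\given B)+\rho(B\given A)\big),\qquad \rho(A\given Ax)=O(\log n).
\]
Any family of oracles $Z_s$ indexed by strings has a \emph{join} $Z$ with $\rho(Z_s\given Z)=O(|s|+1)$. An error term $O(\rho(Z\given A))$ is bounded on the cone with base $Z$, and an estimate with such a term remains valid when other oracles are joined to $Z$.

In the games of \S\ref{secclass}, players I and II alternately choose the bits of an oracle $X$. If the set of outcomes won by I is Borel, then one of the players has a winning strategy~\cite{martin75}. A strategy $\sigma$ is stored as an oracle, and $\sigma*A$ denotes the outcome when its opponent plays the bits of $A$. Then
\begin{equation}\label{eqgame}
\rho(A\given\sigma*A)=O(1),\qquad\rho(\sigma*A\given A)=O(\rho(\sigma\given A)).
\end{equation}

\subsection{Counters}

Let $\Cnt(t\given J)$ be the length of the shortest program that, with oracle $J$, enumerates a set of strings of length $|t|$ whose lexicographic maximum is $t$. When this length is small, I call $t$ a \emph{counter} over $J$. One always has $\Cnt(t\given J)\le K(t\given J)+O(1)$. The basic example is $\Cnt(\Omega^J_{[k]}\given J)=O(\log k)$. The following folklore fact says that the information in a counter is determined by its complexity.

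\begin{lemma}\label{lemcounter}
For all $t$, $u$ and $J$,
\[
K(t\given u,J)+K(u\given t,J)\le|K(t\given J)-K(u\given J)|+O\big(\Cnt(t\given J)+\Cnt(u\given J)+\log n\big).
\]
\end{lemma}
\begin{proof}
Run both enumerations in parallel, and say that $u$ appears no later than $t$. Given $t$ and the two programs, wait for $t$ to appear; the current maximum of the other enumeration is $u$. So $K(u\given t,J)$ is within the error term. Symmetry of information then bounds $K(t\given u,J)$.
\end{proof}

\subsection{Additive Quantities}

A string-valued map $f(x,A)$ is \emph{fast} if it is computed, for all $A$, in time bounded by a primitive recursive function of $|x|$. A map $\Phi$ from oracles to oracles is fast if the $m$-th bit of $\Phi(A)$ is computed, for all $A$, in time bounded by a primitive recursive function of $m$. Such times are negligible on the busy beaver scale.

\begin{definition}\label{defadd}
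A \emph{quantity} is a real-valued function $Q(x\given A)$ that is Borel in $A$. It is \emph{$\delta$-additive} if the following hold.
\begin{itemize}
\item[(C)] $Q(xy\given A)=Q(x\given A)+Q(y\given Ax)\pm O(\delta(n))$.
\item[(S)] For all fast $f$ and $g$: if $y=f(x,A)$ and $x=g(y,A)$, then $Q(x\given A)=Q(y\given A)\pm O(\delta(n))$.
\item[(O)] For all fast $\Phi$ and $\Psi$: if $B=\Phi(A)$ and $A=\Psi(B)$, then $Q(x\given A)=Q(x\given B)\pm O(\delta(n))$.
\end{itemize}
The constants in (S) and (O) may depend on the maps. A quantity has \emph{level $m$} if one algorithm with oracle $A^{(m)}$ computes $Q(x\given A)$ within $1$, for all $x$ and $A$.
\end{definition}

Each $K_i$ is $\delta$-additive for every precision, and it has level $i+1$. Linear combinations of $\delta$-additive quantities are $\delta$-additive. Limit computable quantities have level $1$, and every arithmetically definable quantity has some level.

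\begin{lemma}\label{lembasic}
Let $\delta$ be fine and let $Q$ be $\delta$-additive.
\begin{itemize}
\item[(i)] If $u_1,\dots,u_l$ have length $k$, then
\[
Q(u_1\cdots u_l\given A)=\sum_{s=1}^lQ(u_s\given Au_1\cdots u_{s-1})\pm O(l\ds(k)).
\]
This uses only \textup{(C)}.
\item[(ii)] $|Q(x\given A)|=O(n)$.
\item[(iii)] If the maps in \textup{(S)} also receive an advice string $w$, and are fast in $|w|$ as well, then $Q(x\given A)=Q(y\given A)\pm O(|w|+\delta(n))$.
\item[(iv)] $Q(x\given A)-Q(x\given Ay)=Q(y\given A)-Q(y\given Ax)\pm O(\delta(n))$.
\item[(v)] $Q(x\given A)=Q(x\given B)\pm O(\rho(A\given B)+\rho(B\given A)+\delta(n))$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Apply (C) along a balanced binary tree over the blocks. At height $j$ there are $O(l/2^j)$ nodes, each contributing an error $O(\delta(2^jk))$.

(ii) By (C), $Q$ is bounded on the empty string. By (S) with constant maps, it is bounded on single bits. Apply (i) with $k=1$.

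(iii) Let $\hat w$ be a code for $w$, of length $O(|w|+1)$, that is self-delimiting when read from the right. By (C) and (ii), appending $\hat w$ changes $Q$ by $O(|w|+\delta(n))$. Axiom (S) applies to $x\hat w$ and $y\hat w$.

(iv) By (iii), with the two lengths as advice, $Q(xy\given A)=Q(yx\given A)\pm O(\delta(n))$. Expand both sides by (C).

(v) Let $k$ be the larger of the two costs. Let $w$ consist of the two programs and of $k$ in unary. By (iv) and (ii), adding $\hat w$ to the oracle changes $Q$ by $O(k+\delta(n))$. A fixed map sends $A\hat w$ to $B\hat w$: it copies its input until it has read $\hat w$, and then runs the appropriate program with time limit $\exp^k$, answering $0$ on a timeout. This map is fast, because a simulation is needed for the $m$-th bit only when $m\ge k$. Another fixed fast map goes back, and (O) applies.
\end{proof}

I refer to (iv) as the \emph{exchange identity}.

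\section{All the Additive Quantities}\label{secclass}

\begin{theorem}\label{thmmain}
Let $\delta$ be a fine precision and let $Q$ be a $\delta$-additive quantity. There are reals $c_0,c_1,\dots$ such that for every $m\ge0$, on a cone,
\[
Q(x\given A)=\sum_{i<m}c_iK_i(x\given A)\pm O\big(K_m(x\given A)+\ds(n)\big).
\]
If $Q$ has level $m$, the term $K_m(x\given A)$ can be dropped from the error.
\end{theorem}

The cone and the constant may depend on $m$. In the rest of this section, $\delta$ is fine and $Q$ is $\delta$-additive.

The case $m=0$ already shows the difficulty. The axioms say that $Q$ is small on the outputs of short and fast programs, while the theorem says so for all short programs, however slow. The gap is crossed in two steps. First, a bound for a fixed amount of resources is improved until its constant no longer depends on that amount. Second, the bounds for all amounts are made to hold on a single cone.

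\subsection{Doubling the Excess}

Resource-bounded complexities enter the proof only through two properties.

\begin{definition}
A \emph{$\kappa$-gauge} is a family of Borel functions $M_n(x\given A)\in[0,\infty]$, $n\ge2$, such that
\begin{itemize}
\item[(G1)] $M_{n'}(x\given A)\le M_n(x\given B)+\kappa k$ if $\rho(B\given A)\le k$ and $n'\ge n+\kappa k$;
\item[(G2)] $M_{n'}(xy\given A)\le M_n(x\given A)+M_n(y\given Ax)+\kappa\log n$ if $|x|,|y|\le n$ and $n'\ge2n+\kappa\log n$.
\end{itemize}
It \emph{dominates} $Q$, with constant $c$ and base $Z$, if for all $A$, $n$ and $|x|\le n$,
\[
|Q(x\given A)|\le M_n(x\given A)+c\big(\rho(Z\given A)+\ds(n)\big).
\]
\end{definition}

\begin{proposition}\label{propdouble}
There is a constant $c(Q,\kappa)$ such that every $\kappa$-gauge that dominates $Q$ also dominates it with constant $c(Q,\kappa)$, for a suitable base.
\end{proposition}
\begin{proof}
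Let $M$ dominate $Q$ with constant $c$ and base $Z$. In this proof, the constants in $O(\cdot)$ do not depend on $M$, $c$ or $Z$. It suffices to bound $Q$ from above, since one can then treat $-Q$ and join the two bases. Define the \emph{excess}
\[
E_n(A)=\max_{|x|\le n}\big(Q(x\given A)-M_n(x\given A)\big).
\]
By (G1) and Lemma~\ref{lembasic}(v), whenever $n'\ge n+\kappa\rho(B\given A)$,
\begin{equation}\label{eqtransfer}
E_{n'}(A)\ge E_n(B)-O\big(\rho(A\given B)+\rho(B\given A)+\delta(n)\big).
\end{equation}

Fix $n$ and a real $e$, and consider the game that I wins if $E_n(X)\ge e$. Suppose that I has a winning strategy $\sigma$, and put $Y=\sigma\oplus Z$. Letting II play $Y\oplus B$, Eqs.~\eqref{eqgame} and~\eqref{eqtransfer} give
\[
a_0:=\inf_BE_{n_0}(Y\oplus B)\ge e-O(\delta(n)),\qquad n_0=n+O(1).
\]

This excess can be doubled. Suppose that $n_j$ has been defined, and let $a_j=\inf_BE_{n_j}(Y\oplus B)$. Given $A=Y\oplus B$, choose $x$ attaining $E_{n_j}(A)$. The oracles $Ax$ and $Y\oplus(Bx)$ are at cost $O(\log n_j)$ from one another. By~\eqref{eqtransfer},
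\[
E_l(Ax)\ge a_j-O(\delta(n_j))
\]
for some $l=n_j+O(\log n_j)$ that does not depend on $B$. Choose $y$ attaining $E_l(Ax)$. Taking $l$ large enough, (G1) also gives $M_l(x\given A)\le M_{n_j}(x\given A)+O(1)$. Now (C) and (G2), applied to $xy$, yield
\[
a_{j+1}\ge2a_j-O(\delta(n_j)),\qquad n_{j+1}=2l+\lceil\kappa\log l\rceil=2n_j+O(\log n_j).
\]
Hence $n_j=O(2^jn)$ and $2^{-j}a_j\ge e-O(\ds(n))$ for every $j$. On the other hand, domination gives $a_j\le c\,(O(1)+\ds(n_j))$, and $2^{-j}\ds(n_j)\to0$. Therefore $e\le b\,\ds(n)$, for a constant $b$ that does not depend on $c$.

By determinacy, II has a winning strategy $\tau_n$ for $e=(b+1)\ds(n)$. Let $Z_1$ be the join of the $\tau_n$, with $n$ written in binary. Given $A$ and $n$, let $X=\tau_{n'}*A$ with $n'=n+O(1)$. By~\eqref{eqgame} and~\eqref{eqtransfer},
\[
E_n(A)\le E_{n'}(X)+O\big(\rho(Z_1\given A)+\delta(n)\big)\le O\big(\rho(Z_1\given A)+\ds(n)\big).\qedhere
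\]
\end{proof}

\subsection{One Cone for All Resources}

Say that $Q$ \emph{ignores level $m$} if, for some $Z$ and for all $x$ and $A$,
\[
|Q(x\given A)|=O\big(K_m(x\given A)+\rho(Z\given A)+\ds(n)\big).
\]
Say that $Q$ \emph{ignores the counters of level $m$} if the same holds with $\Cnt(x\given A^{(m)})$ in place of $K_m(x\given A)$. It then ignores the counters of all lower levels too.

In the next proposition, $w$ should be thought of as an amount of resources. It can be enormous even when it has a short description.

\begin{proposition}\label{propuniform}
Let $i\ge0$. If $i\ge1$, assume that $Q$ ignores the counters of level $i-1$. Let $M^0\ge M^1\ge\cdots$ be $\kappa$-gauges, each of which dominates $Q$. Then there is a $Z$ such that, for all $w$, $A$, $n$ and $|x|\le n$,
\[
|Q(x\given A)|\le M^w_n(x\given A)+O\big(K_i(w\given A)+\rho(Z\given A)+\ds(n)\big),
\]
with a constant independent of $w$.
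\end{proposition}
\begin{proof}
The proof is by induction on $i$, through the following statement.

\medskip
\noindent\textit{Claim.} There are constants $\kappa'$ and $n_*$ with the following property. Let $P$ be a non-empty closed set of oracles, and let $p$ be a program such that the number $w(X)=\U(p,X^{(i)})$ is defined for all $X\in P$. Then some $\kappa'$-gauge $M$ dominates $Q$ and satisfies $M_n(x\given X)\le M_n^{w(X)}(x\given X)$ for all $X\in P$ and $n\ge n_*$.

\medskip
\noindent\textit{The claim implies the proposition.}
For a program $p$ and $n\ge n_*$, consider the game that I wins if $w=\U(p,X^{(i)})$ is defined and
\[
|Q(x\given X)|>M^w_n(x\given X)+b\,\ds(n)\quad\text{for some }|x|\le n.
\]
Suppose that I has a winning strategy. The outcomes consistent with it form a closed set $P$, to which the claim applies. By Proposition~\ref{propdouble}, the resulting gauge dominates $Q$ with constant $c(Q,\kappa')$ and some base. If II plays that base, the outcome computes it at cost $O(1)$. So I loses, provided that $b$ is large enough in terms of $c(Q,\kappa')$. This choice of $b$ does not depend on $p$ or $n$.

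Thus II has winning strategies $\tau_{p,n}$; let $Z$ be their join. Given $A$ and $w$, take the program $p$ that recovers from $X^{(i)}$ the $i$-th jump of the moves of I, and runs on it a shortest program for $w$ given $A^{(i)}$. Its length is $K_i(w\given A)+O(1)$. Let $X=\tau_{p,n'}*A$ with $n'=n+O(1)$. Then $\U(p,X^{(i)})=w$, so $|Q(x\given X)|\le M^w_{n'}(x\given X)+b\,\ds(n')$. Moreover
\[
\rho(A\given X)=O(1),\qquad\rho(X\given A)=O(\rho(Z\given A)+|p|+\log n).
\]
Lemma~\ref{lembasic}(v) and (G1) give the proposition.

\medskip
\noindent\textit{The claim for $i=0$.}
The function $w$ is continuous on the compact set $P$, so it has a maximum $v$. Take $M=M^v$.

\medskip
\noindent\textit{The claim for $i\ge1$: a decision list.}
Let $\mathcal Y=\{X^{(i-1)}:X\in P\}$. The relation ``$J=X'$'' is $\Pi^0_2$, and $X$ and its intermediate jumps are recovered from $X^{(i-1)}$ by fixed continuous maps. So $\mathcal Y$ is a $G_\delta$ set, hence a Polish space. Regard $w$ as a function of $J\in\mathcal Y$. It is computed from $J'$, so by the limit lemma it is a pointwise limit of continuous integer-valued functions $f_s$.

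The next step is the classical Hausdorff--Kuratowski analysis~\cite[\S22]{kechris}. A non-empty closed subset $F$ of $\mathcal Y$ is covered by the countably many closed sets $\{J:f_s(J)=v\text{ for all }s\ge s_0\}$. By Baire's theorem, there is a string $z$ such that the members of $F$ beginning with $z$ form a non-empty set on which $w$ is constant. Start from $F=\mathcal Y$, remove those members, and repeat transfinitely. The strings chosen are distinct, so $\mathcal Y$ is exhausted at a countable ordinal $\xi$. The result is a list $(z_\alpha,w_\alpha)_{\alpha<\xi}$ such that, for $J\in\mathcal Y$,
\[
w(J)=w_\alpha\quad\text{for the least $\alpha$ such that $z_\alpha$ is a prefix of $J$.}
\]

For any oracle $J$ and any program $q$ that enumerates strings with oracle $J$, let $\alpha(q,J)$ be the least $\alpha$ such that $q$ enumerates $z_\alpha$, if there is one. For $\gamma\le\xi$ and $v\in\mathbb N$, define
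\begin{gather*}
W_{\gamma,v}(n,J)=\max\big(\{v\}\cup\{w_{\alpha(q,J)}:|q|\le n,\ \alpha(q,J)<\gamma\}\big),\\
M^{\gamma,v}_n(x\given A)=M^W_n(x\given A)\quad\text{with }W=W_{\gamma,v}(n,A^{(i-1)}).
\end{gather*}
These functions are Borel. A program over $B^{(i-1)}$ becomes a program over $A^{(i-1)}$ with $O(\rho(B\given A))$ more bits. A program over $(Ax)^{(i-1)}$ does so with $|x|+O(\log n)$ more bits. Hence, for $\kappa'\ge\kappa$ large enough in terms of $i$, the index $W$ on the left of (G1) or (G2) is at least as large as the indices on the right. Since $M^W$ is non-increasing in $W$, every $M^{\gamma,v}$ is a $\kappa'$-gauge.

Let $n_*$ be the length of the program that enumerates the prefixes of its oracle. Then $W_{\xi,0}(n,J)\ge w(J)$ for $J\in\mathcal Y$ and $n\ge n_*$. So $M=M^{\xi,0}$ satisfies the claim, once it is shown to dominate $Q$.

\medskip
\noindent\textit{The claim for $i\ge1$: domination.}
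I show by induction on $\gamma$ that $M^{\gamma,v}$ dominates $Q$ for every $v$. At zero, $M^{0,v}=M^v$. At a successor, $M^{\gamma+1,v}\ge M^{\gamma,\max(v,w_\gamma)}$.

Let $\gamma$ be the limit of $\gamma_0<\gamma_1<\cdots$. The gauges $M^{\gamma_k,v}$ are non-increasing in $k$, and each dominates $Q$. Apply the proposition for $i-1$ to them. Let $Z$ join the resulting base, a base for ignoring counters, and the set $\{(z_\alpha,k):\alpha<\gamma_k\}$. Fix $A$, $n$ and $x$. Write $J=A^{(i-1)}$ and $R=\rho(Z\given A)+\ds(n)$, which may be assumed finite.

Let $t$ be the number of programs $q$ of length at most $n$ with $\alpha(q,J)<\gamma$, written on $n+1$ bits. The condition on $q$ says that it enumerates some $z_\alpha$ with $\alpha<\gamma$, which is semidecidable from $J$ and $Z$. So $t$ is a counter, with a description of length $O(R)$, over both $J$ and $(Ax)^{(i-1)}$. By the exchange identity,
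\begin{equation}\label{eqfree}
Q(x\given A)-Q(x\given At)=Q(t\given A)-Q(t\given Ax)\pm O(\delta(n))=\pm O(R).
\end{equation}
Knowing $t$, one can wait until $t$ of these programs have each enumerated such a $z_\alpha$, and then find $k$ with $\gamma_k$ above all the ordinals $\alpha$ so found. Then
\[
W_{\gamma_k,v}(n,J)=W_{\gamma,v}(n,J),\qquad K_{i-1}(k\given At)=O(R).
\]
Use the proposition for $i-1$ at the oracle $At$, with $n'=n+O(\log n)$, and then (G1):
\[
|Q(x\given At)|\le M^{\gamma_k,v}_{n'}(x\given At)+O(R)\le M^{\gamma_k,v}_n(x\given A)+O(R)=M^{\gamma,v}_n(x\given A)+O(R).
\]
Together with~\eqref{eqfree}, this shows that $M^{\gamma,v}$ dominates $Q$.
\end{proof}

\subsection{Climbing the Jumps}

\begin{proposition}\label{propignore}
\textup{(a)} $Q$ ignores level $0$. \textup{(b)} If $Q$ ignores the counters of level $m$, then it ignores level $m+1$.
\end{proposition}
\begin{proof}
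(a) For a large constant $C$, let
\[
M^w_n(x\given A)=C\min\{|p|:\U(p,A)=x\text{ within }\exp^{w+n}(0)\text{ steps}\}.
\]
Composition of programs shows that these are gauges with a common $\kappa$. Running $p$ for $\exp^l(0)$ steps is a fast map of the advice $(p,l)$, even with $l$ in binary. Comparing $x$ with the empty string, Lemma~\ref{lembasic}(iii) gives $|Q(x\given A)|=O(|p|+\log(w+n)+\delta(n))$, with a constant independent of $w$. So every $M^w$ dominates $Q$. Now apply Proposition~\ref{propuniform} with $i=0$, taking for $w$ the running time of a shortest program for $x$ given $A$. Both $M^w_n(x\given A)$ and $K(w\given A)$ are $O(K(x\given A)+1)$.

(b) Write $J=A^{(m)}$ and let
\[
M^w_n(x\given A)=C\min\{|p|:\U(p,J')=x\text{ with at most $wn$ queries}\}.
\]
These are gauges with a common $\kappa$, because reductions between jumps need only one query per bit.

Take such a program $p$. Let $t$ be the string of answers that it receives, padded with zeros to length $wn$. This is a counter over $J$. Indeed, enumerate the strings $u$ of length $wn$ such that, when $p$ is run with $u$ as its answers, every $1$ in $u$ answers a query that does belong to $J'$. The string $t$ is enumerated, and a lexicographically larger string fails at the first place where it differs from $t$.

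So $t$ is a counter over $J$ and over $(Ax)^{(m)}$, and $x$ is computable from $At$. All three descriptions have length $O(|p|+\log((w+1)n))$. By the exchange identity and the hypothesis,
\begin{align*}
|Q(x\given A)|&\le|Q(x\given At)|+|Q(t\given A)|+|Q(t\given Ax)|+O(\delta((w+1)n))\\
&=O\big(|p|+\rho(Z\given A)+(w+1)\ds(n)\big),
\end{align*}
with a constant independent of $w$. For $C$ large, every $M^w$ therefore dominates $Q$. Apply Proposition~\ref{propuniform} with $i=m+1$, taking for $w$ the number of queries made by a shortest program for $x$ given $J'$.
\end{proof}

It remains to evaluate $Q$ on counters. Every bit of $\Omega$ turns out to have the same price.

\begin{proposition}\label{proprate}
If $Q$ ignores level $m$, there is a real $r$ such that $Q-rK_m$ ignores the counters of level $m$.
\end{proposition}
\begin{proof}
Write $J=A^{(m)}$. The exchange identity bounds $|Q(t\given A)-Q(u\given A)|$ by $|Q(t\given Au)|+|Q(u\given At)|+O(\delta(n))$. The hypothesis and Lemma~\ref{lemcounter} then give
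\begin{multline}\label{eqcompare}
|Q(t\given A)-Q(u\given A)|=O\big(|K(t\given J)-K(u\given J)|+\Cnt(t\given J)+\Cnt(u\given J)\\+\rho(Z\given A)+\ds(n)\big).
\end{multline}

For $k\ge2$, let $h_k(A)=Q(\Omega^J_{[k]}\given A)$. Suppose that $X$ and $A$ are at cost at most $d$ from one another. The first $k$ bits of $\Omega^{X^{(m)}}$ then form a counter over $J$, with description length $O(d+\log k)$ and complexity $k\pm O(d+\log k)$. By~\eqref{eqcompare} and Lemma~\ref{lembasic}(v),
\[
h_k(X)=h_k(A)\pm O(d+\rho(Z\given A)+\ds(k)).
\]
Since $h_k$ is bounded, there is a largest integer $\eta_k$ such that player I can force $h_k(X)\ge\eta_k$. By determinacy, II can force $h_k(X)<\eta_k+1$. Join all these strategies to $Z$. Playing $A$ against each of the two shows that
\begin{equation}\label{eqeta}
h_k(A)=\eta_k\pm O(\rho(Z\given A)+\ds(k)).
\end{equation}

Now stack $l\ge2$ such prefixes. Put $A_s=Z\oplus(Bu_1\cdots u_s)$, where $B$ is the all-zero oracle and $u_{s+1}$ consists of the first $k$ bits of $\Omega$ relative to $A_s^{(m)}$. Let $u=u_1\cdots u_l$. By Lemma~\ref{lembasic}(v), the functions $Q(x\given Z\oplus\cdot\,)$ and $K_m(x\given Z\oplus\cdot\,)$ satisfy (C). So Lemma~\ref{lembasic}(i) and~\eqref{eqeta} give
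\[
Q(u\given A_0)=l\eta_k\pm O(l\ds(k)),\qquad K_m(u\given A_0)=lk\pm O(l\ds(k)).
\]
The string $u$ is itself a counter over $A_0^{(m)}$, with description length $O(\log kl)$. Indeed, it is the largest string $v_1\cdots v_l$ in which each block $v_{s+1}$ is at most the $k$-bit prefix of $\Omega$ relative to $(Z\oplus(Bv_1\cdots v_s))^{(m)}$, and these strings can be enumerated.

Comparing $u$ with a prefix of $\Omega$ of length $kl$, Eqs.~\eqref{eqcompare} and~\eqref{eqeta} yield
\[
\Big|\frac{\eta_{kl}}{kl}-\frac{\eta_k}{k}\Big|=O\Big(\frac{\ds(k)}{k}\Big).
\]
The same holds with $k$ and $l$ exchanged. So $\eta_k/k$ is a Cauchy sequence, and its limit $r$ satisfies $\eta_k=rk\pm O(\ds(k))$. Finally, for any $t$, apply~\eqref{eqcompare} to $t$ and $\Omega^J_{[k]}$ with $k=K(t\given J)+2$. This gives
\[
Q(t\given A)=rK_m(t\given A)\pm O\big(\Cnt(t\given J)+\rho(Z\given A)+\ds(n)\big).\qedhere
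\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
The quantity $Q_0=Q$ ignores level $0$. Suppose that the $\delta$-additive quantity $Q_m$ ignores level $m$. Proposition~\ref{proprate} provides $c_m$ such that $Q_{m+1}=Q_m-c_mK_m$ ignores the counters of level $m$. It is again $\delta$-additive, so by Proposition~\ref{propignore} it ignores level $m+1$. This proves the first assertion.

Suppose that $Q$ has level $m$, and join $c_0,\dots,c_{m-1}$ to the base. On the resulting cone, $A^{(m)}$ computes $Q_m(\cdot\given A)$ within $O(1)$. Given $n$, it can therefore find a string $x_n$ that maximizes $|Q_m(x\given A)|$ over $|x|\le n$, within $O(1)$. Then $K_m(x_n\given A)=O(\log n)$. Since $Q_m$ ignores level $m$, the maximum is $O(\ds(n))$.
\end{proof}

\begin{remark}
The cone cannot be dropped from Theorem~\ref{thmmain}. Write $\Omega=C\oplus D$ and take $Q(x\given A)=K(x\given A\oplus C)$. At the all-zero oracle, $C_{[n]}$ and $D_{[n]}$ have the same complexities $K_i$, within $O(\log n)$. Yet $Q$ is $O(\log n)$ on the first and, by van Lambalgen's theorem, at least $n-O(1)$ on the second.
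\end{remark}

\section{The Threshold}\label{secthreshold}

Depth and sophistication regard an incompressible string as devoid of organization. Say that a $\delta$-additive quantity \emph{vanishes on incompressible strings} if, for every constant $d$, it is $O(\delta(n))$ in absolute value whenever $K(x\given A)\ge|x|-d$.

\begin{theorem}\label{thmthreshold}
Let $\delta$ be a precision.
\begin{itemize}
\item[(a)] If $\sum\delta(n)/n^2<\infty$, every $\delta$-additive quantity that vanishes on incompressible strings satisfies $|Q(x\given A)|=O(\ds(n))=o(n)$ on a cone.
\item[(b)] If $\sum\delta(n)/n^2=\infty$ and $\delta$ is computable, there is a non-negative $\delta$-additive quantity of level $1$ that vanishes on incompressible strings and that, on every cone and for every $n$, reaches $n-O(\log n)$ on some string of length $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $x^*$ be the first shortest program for $x$ given $A$ to halt. Both $K(x\given Ax^*)$ and $K(x^*\given Ax)$ are $O(\log n)$. By Proposition~\ref{propignore}(a) and the exchange identity, $Q(x\given A)=Q(x^*\given A)\pm O(\ds(n))$ on a cone. But $K(x^*\given A)\ge|x^*|-O(1)$.

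(b) Let $\BB(i)$ be the longest finite running time of a program of length at most $i$, with no oracle. There is a constant $b$ such that, for $i\ge b\log n$, one has $K^{\BB(i)}(x\given A)\le|x|+O(\log(|x|+2))$ and
\begin{align*}
K^{\BB(i+b)}(xy\given A)&\le K^{\BB(i)}(x\given A)+K^{\BB(i)}(y\given Ax)+O(\log n),\\
K^{\BB(i+b)}(x\given A)+K^{\BB(i+b)}(y\given Ax)&\le K^{\BB(i)}(xy\given A)+O(\log n).
\end{align*}
This is the chain rule for time profiles~\cite[Propositions 3.1 and 3.2]{bedard}, which follows Longpr\'e~\cite{longpre}. Its proof only simulates programs for a bounded time, so it holds with any oracle. It uses the fact that $\BB(i+O(1))\ge F(\BB(i))$ for each computable $F$. For the same reason, a fast re-encoding costs $O(1)$ bits and a shift of $i$ by $O(1)$.

Averaging absorbs these shifts. Put $\varphi(n)=\sum_{1\le l\le n}\delta(l)/l^2$, which is unbounded. For $k\ge0$, let $N_k$ be the least $n\ge2$ with $\varphi(n)\ge k+1$, and define
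\[
L_k=\Big\lceil\frac{N_k}{\delta(N_k)}+b\log N_k\Big\rceil,\qquad S_k(x\given A)=\frac1{L_k}\sum_{i=L_k}^{2L_k-1}K^{\BB(i)}(x\given A).
\]
For $n\le N_k$, shifting $i$ by $O(1)$ changes this average by $O(n/L_k)=O(\delta(n))$. So $S_k$ satisfies (C), (S) and (O) for $n\le N_k$, with constants independent of $k$.

As the length grows, the window has to move, and the divergence of the series allows it to move slowly enough. The weights $\lambda_k(n)=\max(0,1-|\varphi(n)-k|)$ sum to $1$, and $\lambda_k(n)>0$ implies $n\le N_k$. Let
\[
D(x\given A)=\sum_k\lambda_k(|x|)\,S_k(x\given A)-K(x\given A).
\]
If $|x|=l\le n$, replacing $\lambda_k(l)$ by $\lambda_k(n)$ changes $D(x\given A)$ by at most
\[
O(l+1)\big(\varphi(n)-\varphi(l)\big)\le O(l+1)\sum_{j>l}\frac{\delta(n)}{j^2}=O(\delta(n)).
\]
Hence all the terms of any one axiom can be given the same weights, and $D$ is $\delta$-additive. It is computable from $A'$, and
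\[
0\le D(x\given A)\le|x|-K(x\given A)+O(\log n).
\]

Finally, given $Z$ and $n$, choose $x$ of length $n$ with $K(x\given Z)\ge n$. Let $B$ consist of $T$ zeros, a one, the string $x$, and then zeros, where $T$ exceeds every address that can be written within the time bounds used at length $n$. For $A=Z\oplus B$, the time-bounded complexities in $D(x\given A)$ are at least $n-O(1)$, while $K(x\given A)=O(\log n)$.
\end{proof}

The string in the last paragraph has all its complexities $K_i$ logarithmic. So Theorem~\ref{thmmain} fails, even with an error $o(n)$, for every computable precision that is not fine.

The quantity $D$ is an average height of B\'edard's depth profile, or equivalently an average of computational depths~\cite{afmv}. For $\delta(n)$ of order $n/\log n$, the windows used at length $n$ lie at $i=O(\log n)$. Then $D$ is non-trivial with no oracle at all. The first $n$-bit string with $K^{\BB(i)}(x)\ge n$ throughout those windows has complexity $O(\log n)$, so $D(x)\ge n-O(\log n)$.

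\subsubsection*{What Survives}

One may ask less of a measure of organization, namely that it vanish on \emph{most} strings. The halting information $K_0-K_1$ does so, and it is additive with logarithmic precision. Up to level $2$, it is the only such measure.

\begin{corollary}
Let $\delta$ be fine and let $Q$ be $\delta$-additive. Suppose that, for every $A$, $|Q(x\given A)|=o(n)$ for at least half of the strings of each length $n$. If $Q$ has level $2$, then there is a real $c$ such that, on a cone,
\[
Q(x\given A)=c\,\big(K(x\given A)-K(x\given A')\big)\pm O(\ds(n)).
\]
If $Q$ has level $1$, this holds with $c=0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thmmain}, $Q=c_0K_0+c_1K_1\pm O(\ds)$ on a cone, and the second term is absent at level $1$. Any half of the $n$-bit strings contains one with $K_1(x\given A)\ge n-2$. For it, both complexities are $n\pm O(\log n)$. So the coefficients sum to zero.
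\end{proof}

\section{Back to Finite Strings}\label{secfinite}

Definitions in algorithmic statistics typically combine finitely many complexities by sums, minima and maxima. For these, oracles can be removed from both the hypothesis and the conclusion.

A \emph{table} $T$ of size $N$ assigns a natural number $T(u\given v)$ to all strings $u,v$ of length at most $N$. Let $T^A$ be the table of the values $K(u\given v,A)$, and define $T^z$ likewise for a string $z$. Tables are truncated as needed, and $\|\cdot\|$ is the maximum norm. A \emph{robust formula} is a computable rational-valued function $q(x,T)$, where the size of $T$ is computable from $|x|$, such that
\[
|q(x,T)-q(x,\tilde T)|=O(\|T-\tilde T\|+\log n).
\]
Coarse sophistication~\cite{af} is an example, in the form
\[
\min\big\{2K(S)+\lceil\log|S|\rceil-K(x):x\in S\subseteq\{0,1\}^{|x|}\big\}.
\]

\begin{theorem}\label{thmfinite}
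Let $\delta$ be fine, let $q$ be a robust formula, and put $Q(x\given z)=q(x,T^z)$ for strings $x$ and $z$. Write $Q(x)$ when $z$ is empty. With $n$ bounding $|x|$ and $|y|$, but not $|z|$, assume that
\begin{itemize}
\item $Q(xy)=Q(x)+Q(y\given x)\pm O(\delta(n))$;
\item for all primitive recursive $f$ and $g$, $Q(x\given z)=Q(y\given z)\pm O(\delta(n))$ whenever $y=f(x,z)$ and $x=g(y,z)$.
\end{itemize}
Then there is a real $c$ such that $Q(x\given z)=cK(x\given z)\pm O(\ds(n))$ for all strings $x$ and $z$.
\end{theorem}

The proof uses the fact that a robust statement about tables cannot distinguish one oracle from another. This is an instance of Muchnik's game interpretation of complexity~\cite{mmsv}. A string $z$ is identified here with an oracle holding a self-delimiting code of $z$.

\begin{lemma}\label{lemtable}
Let $G(s,T)$ be a computable rational-valued function, with the size of $T$ computable from the string $s$. Suppose that $K(s\given A),K(s\given B)\le l$ for an integer $l\ge1$, and that $|G(s,T)-G(s,\tilde T)|\le a(\|T-\tilde T\|+l)$ for all tables. If $G(s,T^B)\le e$ for an integer $0\le e\le2^l$, then $G(s,T^A)\le e+O(l)$. The constant depends only on $G$ and $a$.
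\end{lemma}
\begin{proof}
Let $N$ be the size of the table, and let $H=O(N+1)$ bound its complexities for all oracles. Two players take turns forever, each adding finitely many requests $(u,v,k)$, possibly none, with $|u|,|v|\le N$ and $k\le H$. For each $v$, the requests of each player must satisfy $\sum2^{-k}\le1$. Let $T(u\given v)$ be the least $k$ ever requested for $(u,v)$, or $H$ if there is none. Player I wins if $G(s,T)\ge e+bl$, where $b$ is a large integer.

There are finitely many positions and requests are never withdrawn. By backward induction, one player has a winning strategy computable from $s$ and $e+bl$. For $X=A$ or $X=B$, let the opponent request $(u,v,|p|)$ whenever a program $p$ of length at most $H$ is found to produce $u$ from $v$ and $X$. The requests of the strategy are then enumerable from $X$, so the Kraft--Chaitin theorem gives $\|T-T^X\|=O(l+\log b)$. With $X=B$ and $b$ large, this shows that the winner is not I. So it is II, and $X=A$ gives the result.
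\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmfinite}]
Extend $Q$ to oracles by $Q(x\given A)=q(x,T^A)$. This quantity has level $1$, and robustness gives (O). Lemma~\ref{lemtable} is now applied three times, with $l=O(\log n)$.

For (C), take $s=n$ and
\[
G(n,T)=\max_{|xy|\le n}|q(xy,T)-q(x,T)-q(y,T_x)|,\qquad T_x(u\given v)=T(u\given\langle v,x\rangle).
\]
By hypothesis this is $O(\delta(n))$ for the empty condition, hence for every $A$. Since $\|T^A_x-T^{Ax}\|=O(\log n)$, (C) follows.

For (S), fix fast maps $f$ and $g$. On inputs of length at most $n$, they consult only a prefix $z$ of $A$, whose length is computable from $n$. There they agree with fixed primitive recursive functions of the input and of $z$. Take $s=(n,z)$, and let $G(s,T)$ be the maximum of $|q(x,T)-q(y,T)|$ over the pairs of length at most $n$ that $f$ and $g$ exchange, or $0$ if there are none. By hypothesis it is $O(\delta(n))$ at $T^z$. Both $K(s\given z)$ and $K(s\given A)$ are $O(\log n)$, so it is $O(\delta(n))$ at $T^A$.

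Theorem~\ref{thmmain} now gives a real $c$ such that $Q=cK\pm O(\ds)$ on a cone. Let $s$ consist of $n$ and of a rational $r$ with denominator $n$ and $|r-c|\le1/n$. The function $\max_{|x|\le n}|q(x,T)-rT(x\given\epsilon)|$ is $O(\ds(n))$ at one oracle, hence at all of them.
\end{proof}

\section{Conclusions}

At any fine precision, the failure of additivity for depth and sophistication cannot be repaired within the axioms of Definition~\ref{defadd}. On a cone, the chain rule makes a quantity blind to running time. Among arithmetical quantities it leaves only the span of $K,K_1,K_2,\dots$, in which the simplest measure that disregards noise is halting information. Three questions remain open.

\medskip
\noindent\textit{Beyond the Arithmetical.}
For a Borel quantity of no finite level, Theorem~\ref{thmmain} gives an expansion to every finite order, but no closed form. Can the expansion be continued through the transfinite jumps, and does it converge?

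\medskip
\noindent\textit{Feasible Re-encodings.}
The proof uses re-encodings that take far more than polynomial time, so it says nothing about quantities that are invariant only under polynomial-time maps. Does the same threshold govern them?

\medskip
\noindent\textit{Other Composition Laws.}
B\'edard's relation for the sophistication of a pair replaces the sum by a maximum, distorted by the reach curve of the first string. A classification of such non-additive laws would tell whether the reach curve is the only distortion possible.

\end{document}
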